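# One generic population is enough: identifying sufficiently smooth maps between destructive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose two techniques each destroy the specimen, so that the readings $X\in[0,1]^d$ and $Y=T(X)$ are never seen together. How many subpopulations do we need in order to learn $T$? We show that one is enough, without monotonicity or invertibility, if its density is generic and $T$ is known to be sufficiently smooth. Here a generic density is a base density plus an arbitrarily small random multiscale perturbation of smoothness $\alpha$. With $N$ unpaired samples from each technique, $T$ can be estimated at a polynomial rate, which approaches $N^{-1/2}$ as its smoothness grows.

For smooth base densities, $d\ge2$ and $\alpha\ge(d-1)/2$, we find the exact threshold. One population identifies every map in a Hölder class of exponent above $\alpha+(d+1)/2$. Below that exponent, no finite number of independently drawn subpopulations does. Under a stronger smoothness assumption, two subpopulations identify $T$ up to a shift, even with unknown additive noise and unknown smooth rates of cell death.

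---

A cell can be sequenced or it can be stained, but often not both. If we divide a batch of cells between the two techniques, we get two histograms and no pairs. What we want is the *link*: the map $T$ that predicts the second reading from the first.

Two histograms appear to be too little. If $X$ is uniform on $[0,1]$, the links $x$ and $1-x$ give the same data. Loper [1] (see also [2]) proposed breaking such ties with several subpopulations that share one link. He treated finitely many cell types, left continuous measurements open, and noted that cells might die at different rates under the two techniques.

Here we study continuous measurements, and find that a single population can already break every tie. The intuition is that an irregular density carries landmarks at every scale. A very smooth link moves these landmarks, and has too few degrees of freedom to conceal the move. For the random densities defined in Section 1, we prove three results.

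- One population identifies all sufficiently smooth links at once, including links that reduce dimension. A minimum-distance estimator converges uniformly, at nearly the root-$N$ rate for very smooth links (Theorem 1).
- For smooth base densities, $d\ge2$ and $\alpha\ge(d-1)/2$, the number of subpopulations needed jumps from infinity to one at link smoothness $\alpha+(d+1)/2$ (Theorem 2).
- For sufficiently smooth links and positive survival rates, unknown cell death requires no extra subpopulation. Unknown additive noise requires exactly one more, and leaves an unavoidable shift (Theorem 3).

Earlier work has mostly obtained identification from shape constraints or from additional populations. Monotone links are treated in [3, 4] and isometries in [5]. The obstruction caused by measure-preserving maps is described in [6], and [7] removes it by matching several conditional distributions. The closest result is due to Botvinick-Greenhouse and Yang [8]: on a compact $d$-manifold, $2d+2$ generic $C^1$ densities identify every $C^1$ diffeomorphism. We require smoother links, but use one density and drop invertibility.

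Several ideas here have precedents. Galanti, Wolf and Benaim [9] proposed that simplicity singles out the right unpaired translation, and [10] proves results of this kind for random models of language. One rough random signal can determine a smooth structure in other inverse problems [11, 12]. Balancing covering numbers against small-ball probabilities is the method of finite-dimensional embedding theorems such as [13].

## 1 Mathematical formulation

Our model is as follows.

- The first technique reports a point of $\Omega=[0,1]^d$. In subpopulation $\ell\in\{1,\dots,K\}$, this point has density $p_\ell$.
- The second technique reports $Y=T^*(X)$ for an unknown map $T^*:\Omega\to\mathbb R^e$. The dimension $e$ is arbitrary.
- Each specimen is measured once. We therefore see samples from $p_\ell$, and separate samples from the pushforward $T^*_\#p_\ell$.

This is the assumption of [1], with $q^*(\cdot|x)$ a point mass at $T^*(x)$. Section 3 adds noise and death.

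For $\beta>1$, let $C^\beta$ be the Hölder space of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Let $B_R$ be its closed ball of real-valued functions of norm at most $R$. The identified set is

$$\Theta_\beta\triangleq\{T\in C^\beta(\Omega,\mathbb R^e):\ T_\#p_\ell=T^*_\#p_\ell\ \text{ for all }\ell\le K\}.$$

Some restriction on competing links is essential. With one population, a Markov kernel that ignores $X$ always fits the data.

We next say what a generic population is.

- Fix $\alpha>0$ and a measurable *base density* $\rho_0$, bounded above and away from zero.
- Fix $\psi\in C^\infty(\mathbb R^d)$, positive on $(0,1)^d$ and zero elsewhere. For a dyadic cube $I=x_I+2^{-j}\Omega$ in $\Omega$, put $\psi_I(x)=\psi(2^j(x-x_I))$.
- Let the variables $\xi_I$ be independent and uniform on $[-1,1]$.

We take

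$$\rho=\rho_0+\kappa\sum_{j\ge0}2^{-j\alpha}\sum_{I\text{ of side }2^{-j}}\xi_I\psi_I,\qquad p=\rho\Big/\!\int\rho. \tag{1}$$

Here $\kappa>0$ is any constant small enough to keep $\rho$ uniformly positive. The perturbation has every Hölder smoothness below $\alpha$.

The population is drawn once. In our positive results, a single event of probability one covers all links, so the link may even depend on the draw.

An example shows why the link must be smoother than the density. Let $F_1,F_2$ be the distribution functions of the first two coordinates of $X$. The links $F_1(x_1)$ and $F_2(x_2)$ both produce a uniform $Y$, whatever $p$ is. But these links inherit the roughness of $p$. Heuristically, they gain one derivative from integration, and another $(d-1)/2$ from averaging random signs along a hyperplane. This suggests the critical exponent

$$\beta_*\triangleq\alpha+\frac{d+1}{2}.$$

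## 2 Algorithm

Take $K=1$ and $N$ independent samples from each technique. We estimate each coordinate of $T^*$ separately. Let

- $\hat p$ be the empirical distribution of the $X$ sample,
- $\hat h_k$ be the empirical distribution of the $k$th coordinate of the $Y$ sample,
- $W$ be the 1-Wasserstein distance on the line.

As in [3], we use a minimum-distance estimator:

$$\hat T_k\in\arg\min_{T\in B_R}W(T_\#\hat p,\hat h_k).$$

A minimizer exists because $B_R$ is compact in the uniform norm. The estimator uses no knowledge of $\rho_0$, $\kappa$ or $\xi$.

**Theorem 1.** *Let $p$ be drawn from (1), and put $L=\alpha+d+1$. Fix*

$$\beta>dL,\qquad 0<\gamma<\frac{\beta-dL}{\beta+2L}.$$

*Almost surely, for every $R$ there is a finite $C$, depending on the draw, such that*

$$\|T-\tilde T\|_\infty\le C\,W(T_\#p,\tilde T_\#p)^\gamma\qquad\text{for all }T,\tilde T\in B_R. \tag{2}$$

*In particular, $\Theta_\beta=\{T^*\}$ for every $e$ and every $T^*\in C^\beta(\Omega,\mathbb R^e)$. Moreover, whenever $T_k^*\in B_R$,*

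$$\mathbb E\big[\|\hat T_k-T_k^*\|_\infty\,\big|\,p\big]\le CN^{-\gamma/2}.$$

*Proof.* See Appendix A. □

As $\beta$ grows, the exponent $\gamma/2$ can be taken arbitrarily close to $1/2$. It cannot exceed $1/2$ in general. Suppose $p$ is $C^1$ and $\chi$ is a smooth bump supported in $(0,1)$. Then the links $x_1$ and $x_1+t\chi(x_1)$ give laws at Hellinger distance $O(t)$, so they cannot be distinguished when $t\ll N^{-1/2}$.

The theorem also has a consequence that mentions no random model.

**Corollary.** *For each integer $k\ge0$, the space of positive $C^k$ densities on $\Omega$ has a dense $G_\delta$ subset such that, for each $p$ in it, $T\mapsto T_\#p$ is injective on $C^\infty$ maps.*

*Proof.* Take $\alpha=k+1$ and $\beta>dL$. For each integer $R$, consider the densities $p$ for which $W(T_\#p,\tilde T_\#p)$ is bounded away from zero over $T,\tilde T\in B_R$ with $\|T-\tilde T\|_\infty\ge1/R$. This set is open. The intersection over $R$ is dense by Theorem 1, since any positive $C^k$ density can serve as $\rho_0$ and $\kappa$ can be arbitrarily small. □

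## 3 Further results

How much smoothness does identification really need, and can more subpopulations make up for a shortfall?

**Theorem 2.** *Let $p_1,p_2,\dots$ be drawn independently from (1), with a common $\alpha$ and $C^\infty$ base densities.*

*(a) Let $\beta>\max(\beta_*,d)$ and $K=1$. Almost surely, $\Theta_\beta=\{T^*\}$ for every $e$ and every $T^*\in C^\beta(\Omega,\mathbb R^e)$.*

*(b) Let $d\ge2$, and fix any nonconstant $C^\infty$ link $T^*:\Omega\to\mathbb R$. Almost surely, for every finite $K$ and every $1<\beta<\beta_*$, the set $\Theta_\beta$ contains a link other than $T^*$.*

*Proof.* See Appendix B. □

When $\alpha\ge(d-1)/2$ we have $\beta_*\ge d$, so the two parts meet. Part (b) also shows that the failure below the threshold affects ordinary links, including $T^*(x)=x_1$.

We now add noise and death. Suppose a specimen in state $x$ survives the second technique with probability proportional to $w(x)>0$. If it survives, the technique reports $T(x)$ plus independent noise with law $\nu$. The observed law is then

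$$h_\ell=\nu*\frac{T_\#(wp_\ell)}{\int wp_\ell}. \tag{3}$$

We assume nothing about $\nu$, not even the existence of moments. Death under the first technique is covered too: let $p_\ell$ describe its survivors, and let $w$ be the ratio of the two survival probabilities.

Call $T$ *nowhere flat* if it is not constant on any nonempty open set. We need this condition to recover $w$, because the data see only the total surviving mass of a flat region.

**Theorem 3.** *Let $p_1$ be drawn from (1). Let $p_2$ be any fixed density bounded above and away from zero, and let $\beta>d(d+1)L$. Almost surely, the following hold for all triples $(T,w,\nu)$ and $(\tilde T,\tilde w,\tilde\nu)$ with $T,\tilde T,w,\tilde w\in C^\beta$ and $w,\tilde w>0$.*

*(a) If the triples give the same $h_1$ and $\nu=\tilde\nu$, then $\tilde T=T$.*

*(b) If they give the same $h_1$ and $h_2$, then $\tilde T=T+b$ for a constant $b$.*

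*If $T$ is nowhere flat, then $\tilde w/w$ is constant in both cases, and $\nu=\tilde\nu*\delta_b$ in case (b).*

*Proof.* See Appendix C. □

The second population in (b) is necessary. With only one, the data could be explained by $\tilde T=0$ and $\tilde\nu=h_1$.

## 4 Conclusions

Subpopulations help because they supply variation that a wrong link cannot reproduce. For sufficiently smooth links, the fine structure of one generic population supplies enough of it. Unknown death rates can then be learned along with a nowhere flat link, and a second population separates the link from additive noise.

These results have limits. The constant in Theorem 1 may be very large when the perturbation is faint. The estimator solves a nonconvex problem, and we give no efficient method for computing it. The exponents in Theorems 1 and 3 are not optimized, and Theorem 3 gives no rate. Theorem 2 leaves open the endpoint $\beta=\beta_*$ and, when $\alpha<(d-1)/2$, the range $\beta_*<\beta\le d$.

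## A Proof of Theorem 1

Equal pushforwards remain equal after a linear projection, so links are real-valued unless we say otherwise. In the proofs, $c$ and $C$ are positive constants that depend only on fixed parameters, and not on $\xi$. We use three standard facts.

- **Entropy** [14, Theorem 2.7.1]. For $0<\delta\le1$, every subset of $B_R$ contains a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-d/\beta})$ elements. The same holds for subsets of a finite product of such balls.
- **Chaining** [15, Theorem 8.1.6]. Suppose a centered separable process has subgaussian increments in a pseudometric with diameter $D$ and covering numbers $\mathcal N(r)$. With probability at least $1-2e^{-t^2}$, its oscillation is at most $C\big(\int_0^D\sqrt{\log\mathcal N(r)}\,dr+tD\big)$.
- **Interpolation.** If $u\in B_{2R}$ and $U\subset\Omega$ is a cube of side $h$, then
$$\sup_U|\nabla u|\le C\big(h^{-1}\operatorname{osc}_Uu+h^{\beta-1}\big). \tag{4}$$
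This follows from Taylor's theorem and the equivalence of norms on polynomials of bounded degree.

*Proof of Theorem 1.* It suffices to treat integer $R$. Write $W(T,\tilde T)$ for $W(T_\#p,\tilde T_\#p)$. This quantity is 1-Lipschitz in each argument for the uniform norm.

Let $\epsilon$ be a small power of $1/2$ and put $\delta=\epsilon^{1/\gamma}$, so that $\delta\le\epsilon/4$. Take a $\delta$-net of $B_R$. Choose an integer $n\asymp\delta^{-d/\beta}$ large enough that there are at most $2^{n/2}$ pairs of net points.

By Lemma 1 below, with probability at least $1-2^{-n/2}$, every pair of net points at distance at least $\epsilon/2$ satisfies

$$W(T,\tilde T)\ge c\,\epsilon^{1+2L/\beta}\delta^{dL/\beta}=c\,\delta^{\gamma(1+2L/\beta)+dL/\beta}.$$

The last exponent is less than one, so this bound exceeds $3\delta$ for small $\epsilon$. On the same event, every pair in $B_R$ at distance at least $\epsilon$ therefore has $W(T,\tilde T)\ge\delta$. By Borel–Cantelli, this almost surely holds for all sufficiently small dyadic $\epsilon$. Since $B_R$ is bounded, (2) follows.

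For the rate, consider the functions $f\circ T$ with $T\in B_R$, $f$ 1-Lipschitz and $f(0)=0$. Their log covering numbers in the uniform norm are at most $C(\delta^{-1}+\delta^{-d/\beta})$. Chaining and Kantorovich duality show that both

$$E_1=\sup_{T\in B_R}W(T_\#\hat p,T_\#p),\qquad E_2=W\big(\hat h_k,(T_k^*)_\#p\big)$$

have expectation at most $CN^{-1/2}$. The definition of $\hat T_k$ and the triangle inequality give $W(\hat T_k,T_k^*)\le2E_1+2E_2$. Now apply (2) and Jensen's inequality. □

**Lemma 1.** *There is $c>0$ such that, for all $n\ge1$ and all fixed $T,\tilde T\in B_R$ with $\epsilon=\|T-\tilde T\|_\infty>0$,*

$$\mathbb P\big(W(T,\tilde T)<c\,\epsilon^{1+2L/\beta}n^{-L}\big)\le2^{-n}.$$

*Proof.* Put $v=\tilde T-T$. After exchanging the links, we may assume $\max v=\epsilon$. If $v\ge\epsilon/2$ everywhere, comparing means gives $W(T,\tilde T)\ge\epsilon/2$, and we are done.

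Otherwise, take a segment from a maximizer of $v$ to a point where $v=\epsilon/2$, along which $v\ge\epsilon/2$. By (4), $|\nabla v|\le C\epsilon^{1-1/\beta}$. Hence there is a dyadic $h\asymp\epsilon^{1/\beta}$, with $h\le1$, such that $v$ oscillates by at most $\epsilon/4$ on cubes of side $h$. The segment meets at most $C/h$ dyadic cubes of that side. One of them, $U$, therefore satisfies

$$v\ge\epsilon/4\ \text{ on }U,\qquad \operatorname{osc}_Uv\ge c\epsilon h.$$

Replacing $(T,\tilde T)$ by $(-\tilde T,-T)$ changes neither $v$ nor $W$. So we may assume that $a=\operatorname{osc}_UT\ge c\epsilon h$. By (4), the Lipschitz constant of $T$ on $U$ is at most $C(a+\epsilon)/h\le Ca/h^2$.

Apply Lemma 2 with $r\asymp h^2/n$, and take

$$u_i=(t_i-T)_+-(t_i-\tilde T)_+.$$

For $k>i$ we have $\tilde T>T>t_i$ on $I_k$, so $u_i$ vanishes there. On $I_i$,

$$u_i=\min(t_i-T,\,v)\ge\min\Big(\frac a{4n},\frac\epsilon4\Big)\ge\frac{c\epsilon h}{n}.$$

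With probability at least $1-2^{-n}$, therefore,

$$\max_i\Big|\int u_i\rho\Big|\ge c\epsilon(h^2/n)^L\ge c\epsilon^{1+2L/\beta}n^{-L}.$$

Finally, $y\mapsto(t_i-y)_+$ is 1-Lipschitz, so $|\int u_i\rho|\le C\,W(T,\tilde T)$. □

**Lemma 2.** *Let $T$ be $\Lambda$-Lipschitz, with oscillation at least $a>0$, on a closed dyadic cube $U$. Let $r$ be a power of $1/2$, no larger than the side of $U$, with $\Lambda r\sqrt d\le a/(4n)$. Then there are numbers $t_1,\dots,t_n$ and distinct dyadic cubes $I_1,\dots,I_n\subset U$ of side $r$ such that*

$$\Big|t_i-T-\frac a{2n}\Big|\le\Lambda r\sqrt d\ \text{ on }I_i,\qquad T>t_i\ \text{ on }I_k\text{ for }k>i.$$

*Suppose also that $u_1,\dots,u_n$ are fixed bounded functions, that $u_i$ vanishes on $I_k$ for $k>i$, and that $u_i$ has constant sign and $|u_i|\ge m>0$ on $I_i$. Put $\Delta=\frac12\kappa m r^{\alpha+d}\int\psi$. Then for any fixed numbers $z_i$,*

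$$\mathbb P\Big(\max_i\Big|\int u_i\rho-z_i\Big|\le\Delta\Big)\le2^{-n}.$$

*Proof.* Choose $x_i\in U$ with $T(x_i)=\min_UT+ia/n$. Let $I_i\subset U$ contain $x_i$, and put $t_i=T(x_i)+a/(2n)$. This gives the first claim.

Condition on all coefficients except $\xi_{I_1},\dots,\xi_{I_n}$. Then $\int u_i\rho$ is an affine function of the first $i$ of these, and its slope in $\xi_{I_i}$ has absolute value at least $2\Delta$. Given the first $i-1$, the $i$th constraint confines $\xi_{I_i}$ to an interval of length at most one. This has probability at most $1/2$. □

## B Proof of Theorem 2

*Proof of (a).* We compare the two pushforwards at a fine scale $1/\lambda$. The coarse part of $\rho$ is almost invisible at that scale, while the fine part separates the links.

**Reduction to countably many classes.** Define

$$D_T(x)=\sum_{k=1}^dx_k(1-x_k)\,(\partial_kT(x))^2.$$

This vanishes exactly when $x$ is a critical point of the restriction of $T$ to the open face of $\Omega$ containing $x$. Sard's theorem says that a real $C^d$ function of at most $d$ variables has a null set of critical values. Since $\beta>d$, the compact set $T(\{D_T=0\})$ is null.

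Suppose $T\ne\tilde T$ have the same pushforward. Their means agree, so $(T-\tilde T)^2$ is not constant. After exchanging the links, there is thus an interior point where $T\ne\tilde T$ and $\nabla T\ne0$. Near it, take a dyadic cube $U$ on which $\nabla T\ne0$ and for which $T(U)\cap\tilde T(U)=\emptyset$.

Choose a value in $T(\operatorname{int}U)$ that is critical for neither link. By compactness and the submersion theorem, there are a small closed interval $J$ around it, with rational endpoints, and a rational $c_0>0$ such that

- $D_T\ge c_0$ on $T^{-1}(J)$, and $D_{\tilde T}\ge c_0$ on $\tilde T^{-1}(J)$;
- $\tilde T(U)\cap J=\emptyset$;
- $\operatorname{vol}(U\cap T^{-1}(J'))\ge c_0|J'|$ for every interval $J'\subset J$.

Fix $U,J,c_0$ and an integer $R$. Let $\mathcal C$ be the set of all pairs in $B_R^2$ with these three properties. There are countably many such classes. It therefore suffices to show that, almost surely, no pair in $\mathcal C$ has equal pushforwards.

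**Test functions.** Choose $\theta>0$, then $\eta\in(0,1)$, and then an integer $M$, so that

$$(1+\theta)d<\beta,\qquad(1-\eta)\beta>\beta_*,\qquad\eta(\alpha+d/2)<\theta,\qquad\eta M>\beta_*.$$

Take $G\in C_c^\infty(-1,1)$ whose derivative $g=G^{(M)}$ is at least one on some interval $[-a,a]$. For large $\lambda$, choose $n\asymp\lambda$ points $y_i$ so that the functions $g_i(y)=g(\lambda(y-y_i))$ have disjoint supports, with each interval $[y_i-1/\lambda,y_i+1/\lambda]$ in the middle third of $J$. Then

$$\sum_i|g_i(y)-g_i(y')|\le C\lambda|y-y'|. \tag{5}$$

Put $\mu=\lambda^{1-\eta}$. Write $\rho=\rho^{\rm lo}+\rho^{\rm hi}$, where $\rho^{\rm hi}$ consists of the terms of (1) with $2^j>\mu$.

**The coarse part.** Let $T$ be either member of a pair in $\mathcal C$. Extend it to $\mathbb R^d$ and mollify at scale $1/\mu$, using a kernel with enough vanishing moments. The result $S$ satisfies, uniformly in $T$,

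$$\|S-T\|_\infty\le C\mu^{-\beta},\qquad\|\nabla S-\nabla T\|_\infty=o(1),\qquad\|\nabla^{k+1}S\|_\infty\le C_k\mu^k\quad(k\ge0).$$

For large $\lambda$, we have $D_S\ge c_0/2$ wherever $S$ lies in the middle third of $J$. Near that set, define the vector field

$$V=D_S^{-1}\big(x_k(1-x_k)\partial_kS\big)_{k\le d}.$$

It is tangent to every face of $\Omega$, and $V\cdot\nabla S=1$. For smooth $u$, and smooth $F$ supported in the middle third of $J$, the divergence theorem gives

$$\int F'(S)\,u=-\int F(S)\operatorname{div}(uV).$$

Derivatives of order $k$ of $V$ and $\rho^{\rm lo}$ are $O(\mu^k)$; here we use the smoothness of $\rho_0$. Integrating by parts $M$ times gives $|\int g_i(S)\rho^{\rm lo}|\le C(\mu/\lambda)^M$. Together with (5), this yields

$$\sum_i\Big|\int g_i(T)\rho^{\rm lo}\Big|\le C\lambda\big(\lambda^{-\eta M}+\mu^{-\beta}\big)=o(\lambda^{1-\beta_*}). \tag{6}$$

**The fine part, for a fixed pair.** Put

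$$Z_i=\int\big(g_i(T)-g_i(\tilde T)\big)\rho^{\rm hi}.$$

Choose $j$ with $2^j\asymp\lambda$, so that members of $B_R$ oscillate by at most $a/(2\lambda)$ on cubes of side $2^{-j}$. Let $\mathcal I_i$ be the dyadic cubes of this side in $U$ that meet $\{|T-y_i|\le a/(2\lambda)\}$. The volume condition gives $|\mathcal I_i|\ge c\lambda^{d-1}$. On each of these cubes, $g_i(T)\ge1$, while all other $g_k(T)$ and all $g_k(\tilde T)$ vanish.

Condition on the coefficients outside $\bigcup_i\mathcal I_i$. The $Z_i$ are then independent and log-concave, with standard deviations at least

$$c\lambda^{-\alpha-d}\lambda^{(d-1)/2}=c\lambda^{-\beta_*}.$$

A log-concave density on the line is bounded by the reciprocal of its standard deviation [16, Lemma 5.5]. The $\ell^1$ ball of radius $s$ in $\mathbb R^n$ has volume $(2s)^n/n!$. So, for a small constant $c_1>0$,

$$\mathbb P\Big(\sum_i|Z_i|\le c_1\lambda^{1-\beta_*}\Big)\le e^{-n}. \tag{7}$$

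**The fine part, for all pairs.** Take a $\delta$-net of $\mathcal C$ with $\delta=\lambda^{-1-\theta}$. Its log cardinality is $O(\lambda^{(1+\theta)d/\beta})=o(n)$. By (7), with probability tending to one, $\sum_i|Z_i|>c_1\lambda^{1-\beta_*}$ throughout the net.

To control the error from using a net, fix signs $s\in\{\pm1\}^n$ and consider the process

$$\Gamma_s(T)=\int\sum_is_ig_i(T)\,\rho^{\rm hi},\qquad T\in B_R.$$

For any bounded $u$, the squared coefficients of the $\xi_I$ in $\int u\rho^{\rm hi}$ sum to at most

$$C\|u\|_\infty^2\sum_{2^j>\mu}2^{jd}\,2^{-2j(\alpha+d)}\le C\|u\|_\infty^2\,\mu^{-2\alpha-d}.$$

By (5) and Hoeffding's inequality, $\Gamma_s$ has subgaussian increments for the metric $A\|T_1-T_2\|_\infty$, where $A=C\lambda\mu^{-\alpha-d/2}$.

Apply chaining to $\Gamma_s(T_1)-\Gamma_s(T_2)$, indexed by pairs with $\|T_1-T_2\|_\infty\le\delta$. This process has subgaussian diameter $O(A\delta)$. Take $t=\sqrt n$ and a union bound over the $2^n$ sign vectors. With probability tending to one, all such pairs satisfy

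$$\sum_i\Big|\int\big(g_i(T_1)-g_i(T_2)\big)\rho^{\rm hi}\Big|\le CA\delta\big(\delta^{-d/(2\beta)}+\sqrt n\big)\le C\lambda^{\eta(\alpha+d/2)-\theta}\lambda^{1-\beta_*}.$$

This is $o(\lambda^{1-\beta_*})$. Combine it with (6) and the bound on the net. With probability tending to one,

$$\inf_{(T,\tilde T)\in\mathcal C}\ \sum_i\Big|\int\big(g_i(T)-g_i(\tilde T)\big)\rho\Big|\ge\big(c_1-o(1)\big)\lambda^{1-\beta_*}>0.$$

The event that some pair in $\mathcal C$ has equal pushforwards does not depend on $\lambda$. It therefore has probability zero. □

*Proof of (b).* We bend the level sets of $T^*$ while preserving the mass below each one, in all $K$ populations. By taking a countable intersection, it suffices to fix $K$ and a noninteger $\beta\in(1,\beta_*)$.

Near an interior point where $\nabla T^*\ne0$, choose a smooth chart $\Phi:J\times B\to\Omega$ with $T^*(\Phi(y,z))=y$. Here $J$ is an open interval, $B\subset\mathbb R^{d-1}$ is an open ball, and the chart extends past their closures. By Fubini's theorem, there is $y_0\in J$ such that $\Phi(y_0,z)$ has no dyadic rational coordinate for almost every $z$.

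Let $b_0,\dots,b_K$ be nonzero, nonnegative smooth functions with disjoint compact supports in $B$. Put $\sigma_\ell=(\rho_\ell\circ\Phi)|\det D\Phi|$, where $\rho_\ell$ is the unnormalized density of population $\ell$. On a small box around $(y_0,0)\in\mathbb R\times\mathbb R^{K+1}$, define

$$F_\ell(y,a)=\int_B\int_y^{y+a\cdot b(z)}\sigma_\ell(t,z)\,dt\,dz.$$

We make two observations.

- **Almost surely, $F_\ell\in C^\beta$.** The contribution of the base density is smooth. Let $F_{\ell j}$ be the contribution of level $j$. Each of its derivatives of order $k\ge1$ is a sum of integrals over the surfaces $t=y$ and $t=y+a\cdot b(z)$, involving $k-1$ derivatives of the integrand.

  The coefficient of $\xi_I$ in such a derivative is at most $C2^{j(k-1-\alpha)}m_I$. Here $m_I$ is the measure of the set of $z$ for which either surface point is mapped into the interior of $I$. We have $m_I\le C2^{-j(d-1)}$ and $\sum_Im_I\le C$. Hence the squared coefficients sum to at most $C2^{2j(k-\beta_*)}$.

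  By Khintchine's inequality, the derivative has $L^q(\mathbb P)$ norm at most $C_q2^{j(k-\beta_*)}$ at each point. For $q>K+2$, the scaled Sobolev inequality on the box reads
  $$\|u\|_\infty\le C2^{j(K+2)/q}\big(\|u\|_q+2^{-j}\|\nabla u\|_q\big).$$
  Combining these bounds with interpolation gives
  $$\mathbb E\|\nabla F_{\ell j}\|_{C^{\beta-1}}\le C\sum_{k=1}^{\lceil\beta\rceil}2^{j(\beta-k)}\,\mathbb E\|\nabla^kF_{\ell j}\|_\infty\le C_q2^{j(\beta-\beta_*+(K+2)/q)}.$$
  This is summable for large $q$. The series $\sum_jF_{\ell j}$ also converges uniformly, which proves the claim.

- **Almost surely, the matrix $(\partial_{a_k}F_\ell(y_0,0))_{1\le\ell,k\le K}$ is invertible.** Its entries are $\int\sigma_\ell(y_0,z)b_k(z)\,dz$. For each $k$, choose $z_k$ such that $b_k(z_k)>0$ and $\Phi(y_0,z_k)$ has no dyadic rational coordinate. Let $I_k$ be a sufficiently small dyadic cube containing this point. The coefficient $\xi_{I_k}$ of population $\ell$ enters entry $(\ell,k)$ with positive slope, and enters no other entry. The matrix therefore has a density.

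Since $F_\ell(y,0)=0$, the implicit function theorem solves $F_1=\dots=F_K=0$ for $a_1,\dots,a_K$ as $C^\beta$ functions of $(y,a_0)$, vanishing at $a_0=0$. Set $a_0=\tau\chi(y)$, where $\chi$ is a nonzero smooth bump supported near $y_0$. This gives a compactly supported $C^\beta$ curve $a(y)$ with $F_\ell(y,a(y))=0$ for all $\ell$. The curve tends to zero in $C^1$ as $\tau\to0$.

For small $\tau\ne0$, the map $\Psi(y,z)=(y+a(y)\cdot b(z),z)$ is thus a $C^\beta$ diffeomorphism of $J\times B$, equal to the identity outside a compact set. Let $\tilde T$ be the first coordinate of $\Psi^{-1}\circ\Phi^{-1}$ inside the chart, and let $\tilde T=T^*$ elsewhere. Then $\tilde T\in C^\beta$ and $\tilde T\ne T^*$. For $y$ in the support of $a$,

$$\int_{\{\tilde T\le y\}}\rho_\ell-\int_{\{T^*\le y\}}\rho_\ell=F_\ell(y,a(y))=0.$$

For all other $y$, the two sublevel sets coincide. Hence $\tilde T\in\Theta_\beta$. □

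## C Proof of Theorem 3

*Proof.* **Eliminating the noise.** Let $\rho$ be the unnormalized version of $p_1$. Put $A_1=T_\#(w\rho)$ and $A_2=T_\#(wp_2)$, and define $\tilde A_1,\tilde A_2$ likewise. These measures have compact support, so their Fourier transforms are analytic. The transforms of $\nu$ and $\tilde\nu$ do not vanish near the origin.

Cancel the noise transforms in (3) near the origin, and extend by analyticity. For some $\zeta>0$, we obtain

$$A_1=\zeta\tilde A_1\quad\text{in case (a)},\qquad A_1*\tilde A_2=\zeta\,\tilde A_1*A_2\quad\text{in case (b)}. \tag{8}$$

The second identity is the cross-relation of blind deconvolution [17].

Both identities survive linear projection, so consider real-valued links first. In case (b), the identity also survives translating either link, so we arrange that $\min T=\min\tilde T=0$. Testing (8) against $y\mapsto(t-y)_+$ shows that

$$Z(t)\triangleq\int\Big[w\,\tilde H(t-T)-\zeta\tilde w\,H(t-\tilde T)\Big]\rho \tag{9}$$

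vanishes for all $t$. Here $H(u)=\tilde H(u)=u_+$ in case (a). In case (b),

$$H(u)=\int(u-T)_+\,wp_2,\qquad\tilde H(u)=\int(u-\tilde T)_+\,\tilde wp_2.$$

Fix an integer $R$, and restrict to tuples with $T,\tilde T,w,\tilde w\in B_R$, $w,\tilde w\ge1/R$ and $\zeta\in[1/R,R]$. Then $H$ and $\tilde H$ are uniformly Lipschitz, vanish for $u\le0$, and are at least $cu^{d+1}$ for $0\le u\le1$. In case (b), the last bound holds because $\{T\le u/2\}$ has volume at least $cu^d$, and likewise for $\tilde T$.

**Three configurations.** Fix dyadic cubes $U,U'$ and a rational $a\in(0,1]$. We claim that, almost surely, $Z\not\equiv0$ for every tuple of each of the following kinds:

1. $\operatorname{osc}_UT\ge a$, and $\tilde T\ge T+a$ on $U$.
2. $\operatorname{osc}_UT\ge a$, and $\tilde T$ is constant on $U$.
3. $T=\tilde T$ has oscillation at least $a$ on both $U$ and $U'$, and $\sup_U\tilde w/w+a\le\inf_{U'}\tilde w/w$.

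First fix a tuple. Apply Lemma 2 with $r\asymp n^{-(d+1)}$, taking the implied constant small. Let $u_i$ be the bracket in (9) at $t=t_i$.

- In configuration 1, the second term of $u_i$ vanishes on $I_k$ for $k\ge i$. The first term vanishes on $I_k$ for $k>i$, and is at least $cn^{-(d+1)}$ on $I_i$.

- In configuration 2, let $\tau$ be the value of $\tilde T$ on $U$, and delete the second term of $u_i$ on $U$. The modified functions have the same properties as in configuration 1, and
$$Z(t_i)=\int u_i\rho-\zeta H(t_i-\tau)\int_U\tilde w\rho.$$
The last integral is a single bounded number. Round it to a grid of spacing $c\Delta$, with $\Delta$ as in Lemma 2. Then apply that lemma at each of the $O(1/\Delta)$ grid points.

- In configuration 3, both terms vanish on $I_k$ for $k>i$. Put $s=a/(2n)$ and $q=\tilde H(s)/(\zeta H(s))$. On one of $U,U'$, the function $q-\tilde w/w$ has constant sign and absolute value at least $a/2$. Use that cube in Lemma 2. On $I_i$,
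$$u_i=\zeta H(s)\,w\,(q-\tilde w/w)+O(r).$$
By the choice of $r$, this has constant sign and absolute value at least $cn^{-(d+1)}$.

In each configuration we may take $\Delta\asymp n^{-(d+1)L}$, and we obtain

$$\mathbb P\Big(\sup_{|t|\le R+1}|Z(t)|\le\Delta/2\Big)\le C\Delta^{-1}2^{-n}.$$

This supremum is uniformly Lipschitz in $(T,\tilde T,w,\tilde w,\zeta)$ for the uniform norm. Take a $c\Delta$-net within each configuration. Its log cardinality is $O(n^{d(d+1)L/\beta})=o(n)$. A union bound, followed by $n\to\infty$, proves the claim. By countability, the claim holds simultaneously for all $R,U,U',a$.

**Recovering the link.** Suppose a coordinate of $\tilde T-T$ is nonconstant, and work with that coordinate. There is a dyadic cube on which this difference is nonconstant and has a strict sign. Identity (8) is symmetric under exchanging the triples and inverting $\zeta$, so we may assume $\tilde T>T$ there.

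If $T$ is nonconstant on the cube, we are in configuration 1. Otherwise, exchanging the triples puts us in configuration 2. Both are excluded, so $\tilde T=T+b$. In case (a), the compact supports in (8) agree, which forces $b=0$.

**Recovering survival and noise.** Suppose $T$ is nowhere flat and $\tilde w/w$ is nonconstant. Choose two dyadic cubes on which the ranges of $\tilde w/w$ are separated. Some linear functional of $T$ is nonconstant on both. Projecting along it and removing the shift gives configuration 3, which is excluded. Hence $\tilde w/w$ is constant.

Equality of the laws $h_1$ now gives $\nu*A_1=\tilde\nu*\delta_b*A_1$. The Fourier transform of $A_1$ is nonzero on a dense set, so $\nu=\tilde\nu*\delta_b$. □
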